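# ENVELOPES FOR CLOSED CONVEX KERNELS: A SHORT PROOF OF THE LEGENDRE–FENCHEL REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a locally convex space and let $\varphi=\psi^*$ be the Legendre–Fenchel conjugate of an extended real-valued function $\psi$ on $X^*$. Cabot, Jourani and Thibault wrote every $\varphi$-envelope as the conjugate of a difference, and deduced two characterizations of these envelopes. We give a short, self-contained proof of their theorem, improper functions included. It rests on one equivalence between inequalities and makes no use of generalized biconjugation. By a separate argument, we also shorten the proof of their theorem on two functions that are envelopes of each other, under the same assumptions of finite dimension or Mackey continuity.

*Mathematics Subject Classification.* 52A41, 49N15, 06A15.

*Key words and phrases.* $\varphi$-envelope, Legendre–Fenchel conjugate, conjugate of a difference, Galois connection.

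## 1. Introduction

Given a real vector space $X$ and two functions $\varphi,f:X\to\overline{\mathbb R}=[-\infty,+\infty]$, the *$\varphi$-envelope* of $f$ is the function
$$f^\varphi(x)=\sup_{y\in X}\,\{\varphi(x-y)-f(y)\},\qquad x\in X,$$
where an undetermined difference counts as $-\infty$. This is the conjugate of $f$, in the sense of Moreau [8, 9], for the coupling $\varphi(x-y)$. The class $\mathcal E^\varphi$ of all $\varphi$-envelopes was studied by Cabot, Jourani and Thibault [2]. For related work on inf-convolution equations, regularization and non-Euclidean strong convexity, see [7], [6] and [5] respectively.

When $X$ is locally convex and $\varphi=\psi^*$, the central result of that study [2, Theorem 7.1] has three parts. It expresses $f^\varphi$ as a Legendre–Fenchel conjugate, it parametrizes $\mathcal E^\varphi$ by closed convex functions on $X^*$, and it describes $\mathcal E^\varphi$ by a fixed point equation. In [2] these parts come from three different sources: a computation with a double supremum, the range of the Legendre–Fenchel transform, and Moreau's generalized biconjugation theorem.

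Our aim is to obtain all three from one observation. The inequality $(\psi\mathbin{\dot-}h)^*\le g$, in which $\dot-$ is the upper subtraction, can be solved explicitly for $h$. It follows that $h\mapsto(\psi\mathbin{\dot-}h)^*$ preserves suprema, so it needs to be computed only for affine $h$. The explicit solution also gives the fixed point equation.

Section 2 fixes the notation and verifies three immediate consequences of the definitions. Section 3 proves the theorem and compares the argument with earlier ones. Section 4 is an independent complement on [2, Theorem 5.2].

## 2. Preliminaries

Throughout, $X$ is a real Hausdorff locally convex space with topological dual $X^*$. All functions take values in $\overline{\mathbb R}$, and $\sup\emptyset=-\infty$. We put $f_-(x)=f(-x)$ and $\operatorname{epi}f=\{(y,s)\in X\times\mathbb R:\ f(y)\le s\}$. The *upper difference* $c\mathbin{\dot-}b$ equals $c-b$ when the latter is determined, and $+\infty$ otherwise.

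The conjugates of $f:X\to\overline{\mathbb R}$ and $k:X^*\to\overline{\mathbb R}$ are
$$f^*(p)=\sup_{x\in X}\{\langle p,x\rangle-f(x)\}\quad(p\in X^*),\qquad k^*(x)=\sup_{p\in X^*}\{\langle p,x\rangle-k(p)\}\quad(x\in X).$$
As in [2], $\Gamma(X^*)$ is the set of suprema of families of affine functions $\langle\cdot,y\rangle-s$ with $(y,s)\in X\times\mathbb R$. The set $\Gamma(X)$ is defined symmetrically. In terms of epigraphs, the definitions read
$$f^\varphi=\sup_{(y,s)\in\operatorname{epi}f}\{\varphi(\cdot-y)-s\},\qquad f^*=\sup_{(y,s)\in\operatorname{epi}f}\{\langle\cdot,y\rangle-s\}.\tag{1}$$
In particular, $f^*\in\Gamma(X^*)$.

We use three standard facts, valid for all $g:X\to\overline{\mathbb R}$, $k:X^*\to\overline{\mathbb R}$ and $a,b,c\in\overline{\mathbb R}$.

**(A)** *$k^*\le g$ if and only if $g^*\le k$.* Both say that $\langle p,x\rangle\le r+s$ for all $(p,r)\in\operatorname{epi}k$ and $(x,s)\in\operatorname{epi}g$.

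**(B)** *$a\le c\mathbin{\dot-}b$ if and only if $b\le c\mathbin{\dot-}a$.* Both hold if $a=-\infty$, $b=-\infty$ or $c=+\infty$. In every other case, both say that $a+b\le c$.

**(C)** *$k^{**}$ is the greatest member of $\Gamma(X^*)$ below $k$.* Indeed, $(y,s)\in\operatorname{epi}k^*$ means $\langle\cdot,y\rangle-s\le k$. By (1), $k^{**}$ is therefore the supremum of all these affine minorants.

## 3. Case $\varphi\in\Gamma(X)$

### 3.1. Representation of the envelopes

Fix $\psi:X^*\to\overline{\mathbb R}$. For $h:X^*\to\overline{\mathbb R}$, set
$$Lh=(\psi\mathbin{\dot-}h)^*.$$

**Lemma 3.1.** *For all $h:X^*\to\overline{\mathbb R}$ and $g:X\to\overline{\mathbb R}$,*
$$Lh\le g\iff h\le\psi\mathbin{\dot-}g^*.\tag{2}$$
*Consequently $L$ preserves arbitrary suprema, and in particular it is nondecreasing.*

*Proof.* By (A) and (B) respectively, the two sides of (2) are equivalent to $g^*\le\psi\mathbin{\dot-}h$. By (2), the functions $L(\sup_i h_i)$ and $\sup_i Lh_i$ have the same majorants, so they are equal. $\square$

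**Theorem 3.1** (Cabot, Jourani and Thibault [2, Theorem 7.1]). *Let $\varphi\in\Gamma(X)$, and let $\psi:X^*\to\overline{\mathbb R}$ be any function with $\psi^*=\varphi$. Every $f:X\to\overline{\mathbb R}$ satisfies*
$$f^\varphi=\big(\psi\mathbin{\dot-}(f_-)^*\big)^*.\tag{3}$$
*Furthermore, for $g:X\to\overline{\mathbb R}$, the following are equivalent:*

(i) *$g\in\mathcal E^\varphi$;*

(ii) *$g=(\psi\mathbin{\dot-}h)^*$ for some $h\in\Gamma(X^*)$;*

(iii) *$g=\big(\psi\mathbin{\dot-}(\psi\mathbin{\dot-}g^*)^{**}\big)^*$.*

*Proof.* The map $L$ sends affine functions to translates of $\varphi$: for $(y,s)\in X\times\mathbb R$,
$$L\big(\langle\cdot,-y\rangle-s\big)=\big(\psi+\langle\cdot,y\rangle+s\big)^*=\varphi(\cdot-y)-s.$$
Take the supremum over $(y,s)\in\operatorname{epi}f$. Lemma 3.1 and (1) give $L\big((f_-)^*\big)=f^\varphi$, which is (3).

(i) $\Rightarrow$ (ii). If $g=f^\varphi$, take $h=(f_-)^*$ and use (3).

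(ii) $\Rightarrow$ (iii). Put $k=\psi\mathbin{\dot-}g^*$. Since $Lh=g$, we have $h\le k$ by (2), hence $h\le k^{**}\le k$ by (C). Monotonicity of $L$ and (2) now give
$$g=Lh\le L(k^{**})\le g.$$

(iii) $\Rightarrow$ (i). Apply (3) to the function $f$ defined by $f_-=(\psi\mathbin{\dot-}g^*)^*$. $\square$

### 3.2. Comments and earlier work

*Remark 3.1.* The proof in [2] establishes (3) by rearranging a double supremum in extended arithmetic and applying a lemma on reflections. It obtains (ii) from the range of the Legendre–Fenchel transform. For (iii), it introduces the reflected kernel $\varphi_-$ and invokes the generalized biconjugation theorem
$$g\in\mathcal E^\varphi\iff g=(g^{\varphi_-})^\varphi,$$
which is taken from [9]. The double envelope is then evaluated by applying (3) to both kernels and using the reflection lemma again.

The proof above needs neither the second kernel, nor the double envelope, nor the generalized biconjugation theorem. Its only computation is the translation rule for conjugates. The exchange of suprema survives as a formal consequence of (2), and all we use about $\Gamma(X^*)$ is its definition, through (1) and (C). The argument also explains the form of (iii): the function $(\psi\mathbin{\dot-}g^*)^{**}$ is the greatest $h\in\Gamma(X^*)$ with $Lh\le g$, so it solves $Lh=g$ whenever any member of $\Gamma(X^*)$ does.

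*Remark 3.2.* Identity (3) is a form of the formula of Pshenichnyi and Hiriart-Urruty [4] for the conjugate of a difference. As noted in [2, Remark 7.2], that formula yields (3) when $\varphi$ and $f$ are both proper, closed and convex. We have not used it.

The order-theoretic ideas are classical. Equivalence (2) says that $L$ and $g\mapsto\psi\mathbin{\dot-}g^*$ form a monotone Galois connection. Preservation of suprema, and testing an equation on its extremal subsolution, are general features of such connections; see Ore [10] and, for conjugacies, Akian, Gaubert and Kolokoltsov [1, Section 2]. Willerton [12] treats (A), the residuation rule behind (B), and Toland–Singer duality from a similar viewpoint. Our contribution is to apply these ideas to $L$ instead of the transform $f\mapsto f^\varphi$.

*Remark 3.3.* No topology or scalar multiplication has been used. With the same definitions, Theorem 3.1 holds when $X$ is an abelian group and $X^*$ is any set of additive maps from $X$ to $\mathbb R$.

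## 4. Case of two mutual envelopes

The kernels are no longer assumed to lie in $\Gamma(X)$. We equip $X^*$ with the Mackey topology $\tau(X^*,X)$, whose continuous linear forms are the maps $\langle\cdot,a\rangle$ with $a\in X$. This section uses two textbook results.

- Let $w$ be a convex function on a locally convex space, with values in $\mathbb R\cup\{+\infty\}$. Then $w$ has a continuous subgradient at every point near which it is bounded above [3, Chapter I]. In finite dimensions, it has a subgradient at every relative interior point of its domain [11, Theorem 23.4].
- If a function has a continuous affine minorant, its biconjugate is its lower semicontinuous convex hull [3, Chapter I].

**Theorem 4.1** (Cabot, Jourani and Thibault [2, Theorem 5.2]). *Let $\varphi,\chi:X\to\overline{\mathbb R}$ satisfy $\chi\in\mathcal E^\varphi$ and $\varphi\in\mathcal E^\chi$. Suppose that $X$ is finite-dimensional, or that one of $(-\varphi)^*$ and $(-\chi)^*$ is finite and Mackey continuous at some point. Then there are $a\in X$ and $\alpha\in\mathbb R$ such that*
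$$(-\varphi)^{**}=(-\chi)^{**}(\cdot-a)-\alpha.\tag{4}$$
*If $-\varphi$ and $-\chi$ have continuous affine minorants, their lower semicontinuous convex hulls satisfy the same relation. If $-\varphi,-\chi\in\Gamma(X)$, then $\varphi=\chi(\cdot-a)+\alpha$.*

*Proof.* Write $\chi=f^\varphi$ and $\varphi=g^\chi$, and put $U=(-\varphi)^*$ and $V=(-\chi)^*$. If one of $\varphi,\chi$ is identically $-\infty$, so is the other, and the conclusions are clear. Otherwise neither $f$ nor $g$ is identically $+\infty$, and none of $U,V,f^*,g^*$ takes the value $-\infty$. By (1),
$$V(p)=\sup_{z\in X,\ (y,s)\in\operatorname{epi}f}\{\langle p,z+y\rangle+\varphi(z)-s\}=U(p)+f^*(p),$$
and likewise $U=V+g^*$. Hence $U$ and $V$ have the same convex domain $D$, and $g^*=-f^*$ is finite and concave on $D$. If $D=\emptyset$, then $U=V$ and (4) holds with $a=0$ and $\alpha=0$. Assume that $D\ne\emptyset$.

Let $w$ be the convex function equal to $g^*$ on $D$ and to $+\infty$ elsewhere. In finite dimensions, let $p_0$ be a relative interior point of $D$. In the other case, we may suppose by symmetry that $U$ is finite and continuous at some $p_0$. Then $p_0$ is interior to $D$. Since $V$ has a continuous affine minorant and $w=U-V$ on $D$, the function $w$ is bounded above near $p_0$. In both cases, $w$ has a subgradient $a\in X$ at $p_0$.

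Thus $v=g^*-\langle\cdot,a\rangle$ is concave on $D$ and attains its minimum $\alpha$ over $D$ at $p_0$. For any $p\in D$, the choice of $p_0$ allows us to write $p_0=tp+(1-t)p'$ with $p'\in D$ and $0<t<1$. Then
$$\alpha=v(p_0)\ge t\,v(p)+(1-t)\alpha,$$
so $v(p)=\alpha$. Therefore $U=V+\langle\cdot,a\rangle+\alpha$ on $D$, and both sides equal $+\infty$ outside $D$. Conjugation gives (4).

The statement on convex hulls follows from the second result quoted above. The last statement follows from (C) with $X$ and $X^*$ interchanged. $\square$

*Remark 4.1.* The reduction to $f^*+g^*=0$ on $D$ is that of [2]. The proof there continues with an extension lemma for functions that are both convex and concave, and with a second lemma showing that the resulting linear form is Mackey continuous. Here one subgradient replaces both lemmas and is itself the translation vector.
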